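# A faster algorithm for exact $k$-means clustering of samples from any distribution in fixed dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Sabharwal and Sen [Comput. Geom. 32 (2005) 159–172] showed that an approximate 2-means clustering in fixed dimension $d$ can be found in linear time. The classical exact algorithms take $O(n^d)$ time for two clusters ($d\ge2$) and $O(n^{kd+1})$ time for $k$ clusters. We improve these bounds when the input consists of $n$ independent draws from an *arbitrary* distribution on $\mathbb R^d$. For fixed $k$, $d$ and $\varepsilon>0$, our algorithm always returns an optimal clustering and takes expected time $O(n^{kd/4+1+\varepsilon})$ on a real RAM. For $k=2$ the expected time is $O(n^{\max\{1,d/4\}+\varepsilon})$, which is almost linear up to dimension four. The same bounds hold for any point set from which a fixed fraction of the points has been deleted at random.

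The algorithm subdivides the space of centers and prunes by cost. We show that many well separated, nearly optimal solutions would force a triangular system of near-equalities in the sample, and that such systems are very unlikely.

## 1. Introduction

The points handed to a clustering algorithm are often a sample, drawn from a population or from a larger data set. We ask whether this fact alone makes an optimal clustering easier to find.

**Definition 1.1** (*$k$-means clustering*). Let $P$ be a multiset of $n$ points in $\mathbb R^d$. A *solution* is a tuple $c=(c_1,\dots,c_k)$ of centers in $\mathbb R^d$, and its cost is
$$\Delta(c)=\sum_{x\in P}\min_j\|x-c_j\|^2 .$$
The task is to find a solution of the minimum cost $\Delta_O$.

**Definition 1.2** (*Random sample*). Fix $0<\delta\le1$. We call $P$ a *random sample* if it is a uniformly random $n$-element subset of an arbitrary multiset $U\subset\mathbb R^d$ with $(1+\delta)n\le|U|\le2n$. The algorithm sees only $P$.

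Independent draws from a distribution are covered by this definition: draw $2n$ points, condition on them, and keep a random half. Sampling without replacement from a larger set is covered in the same way.

The *label* of a point under $c$ is the smallest index of a nearest center, and its *weight* is its distance to that center. We write $P_j(c)$ for the points of $P$ with label $j$, and $n_j(c)$ for their number. Throughout, $k\ge2$ and $d$ are constants and $n$ is sufficiently large. The model of computation is the real RAM with square roots.

### 1.1. Our results

We give a deterministic algorithm that finds an optimal solution on every input. On a random sample, for every fixed $\varepsilon>0$, its expected running time is
$$O(n^{kd/4+1+\varepsilon})\quad\text{for any }k,\qquad\qquad O(n^{\max\{1,d/4\}+\varepsilon})\quad\text{for }k=2 .$$
The constants depend only on $k,d,\delta,\varepsilon$. In particular, the distribution may have atoms, heavy tails, tiny clusters or a continuum of optimal solutions, and an adversary may choose it as a function of $n$.

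For fixed $k$, $d$ and accuracy, the approximate problem was solved in near-linear time by Matoušek [15]. Linear time was reached by Sabharwal and Sen [17] for $k=2$, and by Kumar, Sabharwal and Sen [14] for fixed $k$ in any dimension. For the exact problem the benchmark remains the $O(n^{kd+1})$ algorithm of Inaba, Katoh and Imai [13]. For $k=2$ and $d\ge2$, traversing the dual arrangement [8] gives $O(n^d)$. Bai, Fomin and Xu [3] recently proved W[1]-hardness in $k$ for fixed $d\ge3$, and in $d$ for fixed $k\ge2$. They also gave an $n^{O(k/(\log k)^{2/3})}$ algorithm for the plane, which is better than ours when $d=2$ and $k$ is large.

Earlier guarantees beyond the worst case assume stability [11] or a planted model [12], or concern the local optima found by Lloyd's method under Gaussian noise [1]. We know of no earlier exact bound that exploits sampling alone.

Global search over the centers is an established approach; see [16] for a recent solver. Our main contribution is the structural result that bounds the search (Theorem 4.9). It is an isolation statement in the spirit of Beier and Vöcking [5], but it uses no density and no perturbation of coordinates.

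## 2. Preliminaries

This section collects the known tools that we need.

### 2.1. Centroids and approximate solutions

Moving the center of a set $S$ from $y$ to its centroid saves $\|\sum_{x\in S}(x-y)\|^2/|S|$. Hence, if any assignment of $P$ to $k$ centers costs at most $\Delta_O+t$, and $S$ is the set assigned to the center $y$, then
$$\Big\|\sum_{x\in S}(x-y)\Big\|\le\sqrt{|S|\,t}. \tag{1}$$

**Lemma 2.1** [15]. *A solution of cost at most $2\Delta_O$ can be computed deterministically in time $n\log^{O(1)}n$.*

### 2.2. Arrangements

A hyperplane *crosses* a set if it meets the set without containing it.

**Lemma 2.2** [7]. *For a finite multiset $H$ of hyperplanes in $\mathbb R^D$, with $D$ fixed, and $K\ge1$, the space can be covered by $O(K^D)$ relatively open convex cells, each crossed by at most $|H|/K$ of the hyperplanes.*

The next lemma combines quantifier elimination with the bound on the number of sign patterns of polynomials.

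**Lemma 2.3** [4]. *Let $\Phi(x,y)$ be a fixed first-order formula over the reals. As the parameter vector $y$ varies, there are $|U|^{O(1)}$ distinct sets $\{x\in U:\Phi(x,y)\}$.*

### 2.3. Anticoncentration

**Lemma 2.4** (after Erdős [9]). *Let $\chi\in\{0,1\}^h$ have independent entries, each equal to 1 with probability $p$. Suppose that $v(\chi)$ decreases by at least $\lambda$ whenever an entry changes from 0 to 1. Then $v(\chi)$ lies in a given interval of length $\tau$ with probability $O\big((1+\tau/\lambda)/\sqrt{p(1-p)h}\big)$.*

Indeed, $\chi$ can be generated by choosing a uniformly random maximal chain of the cube and a binomially distributed position on it. At most $1+\tau/\lambda$ positions give a value in the interval.

### 2.4. Approximate halfspace sums

**Lemma 2.5** ([10]; see also [6]). *Let $n$ points in $[-1,1]^d$ carry vectors of constant dimension, and let $0<\eta<1/2$. After $(n+\eta^{-d})\log^{O(1)}(1/\eta)$ preprocessing time, a halfspace query can be answered in time $\log^{O(1)}(1/\eta)$. The answer is the sum of the vectors over a set that agrees with the halfspace except at points within distance $\eta$ of its boundary.*

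## 3. The algorithm

The idea is to refine a grid of candidate solutions and discard the expensive ones. Displacing an optimal center that serves $m$ points by $\sqrt{t/m}$ costs at most $t$. We therefore guess the cluster sizes within a constant factor, as [17] does for the smaller cluster, and give each center its own resolution.

**Definition 3.1** (*Shapes and boxes*). A *shape* is a tuple $\nu=(\nu_1,\dots,\nu_k)$ of powers of two in $[1,n]$. A solution $c$ *has shape* $\nu$ if $\nu_j/4\le n_j(c)\le4\nu_j$ for all $j$. A *box* of shape $\nu$ and *scale* $t$ is a product of $k$ axis-parallel cubes in $\mathbb R^d$, the $j$th of side $\sqrt{t/\nu_j}$. To *split* a box is to divide it into $2^{kd}$ boxes of scale $t/4$.

**Definition 3.2** (*Good solutions*). A solution is *$t$-good* if its cost is at most $\Delta_O+t$.

The algorithm appears in Fig. 1, where $C_0$ is a sufficiently large constant depending on $k$ and $d$. Inputs below a constant size are solved by enumeration.

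> **Algorithm ExactMeans**$(P,k)$
>
> **Input:** $n$ points in $\mathbb R^d$. **Output:** an optimal solution.
>
> 1. Compute a solution $o$ of cost $T\le2\Delta_O$. If $T=0$, return $o$.
> 2. For every shape $\nu$ and every tuple in $\{o_1,\dots,o_k\}^k$, create the box of shape $\nu$ and scale $16kT$ with that midpoint.
> 3. Split all boxes until the scale first reaches a value $t_0\le T/\log^2n$. Discard each box whose midpoint $z$ has $n_j(z)\notin[\nu_j/2,3\nu_j]$ for some $j$.
> 4. Repeat the following round, where $t$ is the current scale.
>    - (a) Compute the cost of every midpoint.
>    - (b) Discard each box whose cost exceeds the least of these costs by more than $C_0t$.
>    - (c) If $t\le T/n^3$, go to step 5. Otherwise split all remaining boxes.
> 5. For each remaining midpoint, evaluate its partition of $P$ at the centroids of the parts. Return the centroids of the cheapest partition.

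*Fig. 1. The exact $k$-means algorithm.*

**Remark 3.1.** While $t\ge\Delta_O/\sqrt n$, there are at most $n^{kd/4}\log^{O(1)}n$ boxes even without pruning. The work lies in showing that on a random sample their number hardly grows after that point.

## 4. Proof of correctness and running time

We assume $\Delta_O>0$, since otherwise step 1 solves the problem.

### 4.1. The margins of a good solution

The lemmas of this subsection hold for every $P$. We first show that the centers of a good solution are far apart.

**Lemma 4.1.** *Let $c$ be $t$-good with $t=O(\Delta_O/\log^2n)$. Then no cluster is empty. For $j\ne l$ and $m=\min\{n_j(c),n_l(c)\}$,*
$$\|c_j-c_l\|^2=\Omega\big(\Delta_O/(m\log n)\big).$$

**Proof.** Consider an optimal solution with $k-1$ centers. For some cluster and some signed coordinate direction, the positive deviations $y_1\ge y_2\ge\cdots$ of the points from their center satisfy $\sum y_s^2\ge\Delta_O/(2kd)$. Since $\sum_{s\le n}1/s=O(\log n)$, some $s$ has $sy_s^2=\Omega(\Delta_O/\log n)$. An additional center, displaced by $y_s$ in that direction, saves at least $sy_s^2$. So every solution with $k-1$ centers costs $\Delta_O+\Omega(\Delta_O/\log n)$.

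It follows that no cluster of $c$ is empty. Let $\mu_j,\mu_l$ be the centroids of clusters $j,l$. Serving both clusters from the centroid of the larger one gives total cost at most $\Delta(c)+m\|\mu_j-\mu_l\|^2$. Hence $m\|\mu_j-\mu_l\|^2=\Omega(\Delta_O/\log n)$. By (1), both centroids are within $\sqrt{t/m}$ of their centers. □

Call $x$ *$\rho$-tied between $j$ and $l$* at $c$ if its label is $j$ or $l$, and its distances to $c_j$ and $c_l$ differ by at most $\rho$. The next lemma takes the place of a bounded density assumption. Its exchange argument goes back to Hartigan's method (see [18]), and a related bound for optimal clusterings appears in [2].

**Lemma 4.2.** *In the setting of Lemma 4.1, let $\rho=O(\sqrt{\Delta_O/m}/\log n)$. Each point of $P$ that is $\rho$-tied between $j$ and $l$ has weight $\Omega(\sqrt{\Delta_O/(m\log n)})$, and the total weight of these points is $O(m\rho+\sqrt{mt})$. In particular, if $\rho=O(\sqrt{t/m})$, their number is*
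$$O\big(m\sqrt{t\log n/\Delta_O}\big)=o(m). \tag{2}$$

**Proof.** A tied point of weight $w$ satisfies $2w+\rho\ge\|c_j-c_l\|$. With Lemma 4.1 this gives the first claim, and also $w\ge\rho$.

Let $Z$ be a set of at most $m$ tied points with a common label, and let $\omega$ be its total weight. Moving any $Z'\subseteq Z$ to the other cluster raises the cost by at most $3\rho\omega$. Let $y$ be the center of the smaller of the two clusters. Applying (1) to that cluster before and after the move gives
$$\Big\|\sum_{x\in Z'}(x-y)\Big\|\le\sqrt{mt}+\sqrt{2m(t+3\rho\omega)}.$$
Take for $Z'$ the points at which a given coordinate of $x-y$ has a given sign, and add over the $2d$ choices. We obtain $\omega=O(\sqrt{m(t+\rho\omega)})$, so $\omega=O(m\rho+\sqrt{mt})$.

This is $O(\sqrt{m\Delta_O}/\log n)$, whereas $m$ tied points would weigh $\Omega(\sqrt{m\Delta_O/\log n})$. Thus each label has fewer than $m$ tied points, and $Z$ may be taken to contain all of them. □

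We can now prove that pruning never loses the optimum.

**Lemma 4.3.** *ExactMeans returns an optimal solution in time $n^{O(1)}$. The midpoint of a box that survives step 4(b) at scale $t$ is $2C_0t$-good, and every solution in that box has the shape of the box.*

**Proof.** Let $c^*$ be optimal, and choose $\nu$ with $\nu_j\le n_j(c^*)<2\nu_j$. Some center $o_i$ serves at least $\nu_j/k$ points of $P_j(c^*)$. Summing $\|c^*_j-o_i\|^2\le2\|x-c^*_j\|^2+2\|x-o_i\|^2$ over them gives
$$\|c_j^*-o_i\|^2\le4kT/\nu_j. \tag{3}$$
So an initial box of shape $\nu$ contains $c^*$.

Let $z$ be the midpoint of a descendant of scale $t\le t_0$ that contains $c^*$. Each $c_j^*$ is the centroid of its cluster, so
$$\Delta(z)\le\Delta_O+\sum_jn_j(c^*)\|z_j-c_j^*\|^2\le\Delta_O+kdt/2 .$$
A point with label $j$ under $c^*$ and label $l\ne j$ under $z$ is $O(\sqrt{t/m})$-tied at $c^*$, with $m$ as in Lemma 4.1. By (2), the cluster sizes of $z$ and $c^*$ agree up to a factor $1+o(1)$. The box therefore passes both tests. In the last round the bound (2) is less than one, so $z$ induces an optimal partition.

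It also follows that every surviving midpoint is $2C_0t$-good. Applying (2) at a midpoint that survives the first round shows that every solution in its box has the shape of the box. Finally, all scales are $\Omega(T/n^3)$, so only polynomially many boxes arise. □

We record one more consequence of (1). If $b,b'$ are $t$-good and have shape $\nu$, then
$$\sum_{x\in P_l(b')\setminus P_l(b)}(x-b_l)-\sum_{x\in P_l(b)\setminus P_l(b')}(x-b_l)=n_l(b')(b_l'-b_l)+O(\sqrt{\nu_lt}). \tag{4}$$

### 4.2. Staircases are unlikely

Fix $\beta>0$ and a positive integer $M$, and put
$$L=\lceil n^\beta\rceil,\qquad D=k(d+1),\qquad a=4D+4 .$$
Constant factors, and the meaning of "$n$ sufficiently large", may now depend on $\beta$, $M$ and $\delta$. Exponents written $O(1)$ depend only on $k$ and $d$.

The extra cost of serving $x$ from center $j$ is
$$g_j(x,c)=\|x-c_j\|^2-\min_l\|x-c_l\|^2 .$$

**Definition 4.1** (*Staircase*). Let $t>0$, let $h\ge L^a$ be an integer, and put $\lambda=tL^{a/2}/\sqrt h$. A *staircase* consists of a label $j$, a ball $Q\subset\mathbb R^d$ of radius $n^3\sqrt t$, and nonempty sets $B_1,\dots,B_M$ of solutions whose $j$th centers lie in $Q$. We require that each set
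$$A_s=\{x\in U\cap Q:\ g_j(x,\cdot)\ge\lambda\text{ on }B_s,\ \ g_j(x,\cdot)=0\text{ on }B_1\cup\dots\cup B_{s-1}\}$$
has at least $h/L$ points. The sample *realizes* the staircase if $\Delta_O\le n^4t$ and every $B_s$ contains a $t$-good solution.

The sets $A_s$ are disjoint and do not depend on the sample. Each supplies fresh randomness for one step of the staircase.

**Lemma 4.4.** *A random sample realizes a given staircase with probability at most $n^{O(1)}L^{-(2D+1)M}$.*

**Proof.** Include each $x\in U$ independently with probability $p=n/|U|$, and let $\chi_x$ be its indicator. The sample has size $n$ with probability at least $1/(2n+1)$, so it suffices to prove the bound in this model. Let $A'=\bigcup_sA_s$, and fix the indicators outside $A'$. Then
$$\Delta(c)-\Delta_O=F(c)+\psi(c_j)-\sum_{x\in A'}\chi_xg_j(x,c),$$
where $F$ is the cost of the included points outside $A'$, now a fixed function, and
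$$\psi(y)=\sum_{x\in A'}\chi_x\|x-y\|^2-\Delta_O.$$

Take the center of $Q$ as the origin and $\sqrt t$ as the unit of length. If $\Delta_O\le n^4t$, then $\psi$ is a quadratic function described by $d+2$ coefficients of size $n^{O(1)}$. Rounding them shows that, on $Q$, it is within $t$ of one of $n^{O(1)}$ functions fixed in advance. For one such function $\tilde\psi$, define
$$v_s(\chi)=\inf_{c\in B_s}\Big(F(c)+\tilde\psi(c_j)-\sum_{x\in A'}\chi_xg_j(x,c)\Big).$$
This is finite because $F\ge0$ and $c_j\in Q$. If the staircase is realized and $\tilde\psi$ approximates $\psi$, then $v_s\in[-t,2t]$ for all $s$.

The function $v_s$ depends only on the indicators in $A_1,\dots,A_s$. Raising an indicator in $A_s$ lowers it by at least $\lambda$. By Lemma 2.4, conditionally on the indicators in $A_1,\dots,A_{s-1}$, it lies in $[-t,2t]$ with probability
$$O\Big(\frac{1+t/\lambda}{\sqrt{h/L}}\Big)=O(L^{(1-a)/2})\le L^{-2D-1}.$$
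Multiply over $s$ and add over $\tilde\psi$. □

### 4.3. From many good solutions to a staircase

Until Theorem 4.9 the argument is deterministic. Fix $t$ with $\Delta_O/n^4\le t\le2\Delta_O$, and a shape $\nu$ numbered so that $\nu_1\le\dots\le\nu_k$. Let $\mathcal G$ be the set of $t$-good solutions of shape $\nu$, and put
$$r_l=n^{1/4}\sqrt{t/\nu_l},\qquad R_l=\sqrt{\Delta_O/\nu_l}\,/\log n .$$
The numbers $r_l$ are nonincreasing in $l$, and the numbers $\nu_lr_l$ are nondecreasing.

A set of solutions is *$0$-small* if any two members satisfy $\|b_l-b'_l\|\le R_l$ for all $l$. For $1\le i\le k$, it is *$i$-small* if in addition $\|b_l-b_l'\|\le r_{\min\{l,i\}}$ for all $l$. A $k$-small set fits in one box of shape $\nu$ and scale $t\sqrt n$.

Let $\kappa_0>0$ be a small constant depending only on $k$ and $d$, to be chosen in Lemma 4.7.

**Definition 4.2** (*Chain*). A *chain* consists of an index $1\le i\le k$, vectors $e_i,\dots,e_k\in\mathbb R^d$ with $\max_l\|e_l\|=1$, a number $\kappa\in\{\kappa_0,\kappa_0^3,\dots,\kappa_0^{3^k}\}$, and an $(i-1)$-small sequence of $L^{a+1}+1$ members of $\mathcal G$, subject to two conditions.

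1. Each $\|e_l\|$ is either greater than $\kappa$ or at most $\kappa^3$.
2. If $b$ precedes $b'$, there is $\theta\ge Lr_i/2$ with $\|b_l'-b_l-\theta e_l\|\le\kappa^3\theta$ for all $l\ge i$.

A set of good solutions that is hard to cover contains such a nearly straight sequence.

**Lemma 4.5.** *There is $C=C(k,d)$ with the following property. If $\mathcal G$ cannot be covered by $L^C$ boxes of shape $\nu$ and scale $t\sqrt n$, then $r_l\le R_l$ for all $l$, and there is a chain.*

**Proof.** By the argument for (3), the $l$th center of any member of $\mathcal G$ is within $O(\sqrt{\Delta_O/\nu_l})$ of a center of a fixed optimal solution. So $\mathcal G$ is a union of $\log^{O(1)}n$ sets that are $0$-small. The ratio $r_l/R_l$ does not depend on $l$. If it exceeded one, these sets would give a cover.

Write $\|b-b'\|_{(i)}=\max_{l\ge i}\|b_l-b_l'\|$. Suppose that, for every $i$, each $(i-1)$-small subset of $\mathcal G$ has at most $K$ members that are pairwise at least $Lr_i$ apart in this distance. Take a maximal such family and subdivide the balls of radius $Lr_i$ around it. This splits the subset into $O(KL^{kd})$ sets that are $i$-small. After $k$ steps, $\mathcal G$ is covered by $(KL^{kd})^k\log^{O(1)}n$ boxes.

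Thus, given any constant $u$, a sufficiently large $C$ guarantees an index $i$ and an $(i-1)$-small set $\mathcal S\subseteq\mathcal G$ of more than $L^{(a+1)u}$ solutions, pairwise at least $Lr_i$ apart.

The nonzero vectors of $(\mathbb R^d)^{k-i+1}$ can be covered by $u=u(k,d)$ convex cones of the form
$$\{\theta(e+v):\ \theta>0,\ \|v\|_{(i)}\le\kappa_0^{3^{k+1}}\},\qquad\|e\|_{(i)}=1 .$$
Each cone defines a strict partial order on $\mathcal S$, in which $b$ precedes $b'$ when $(b'_l-b_l)_{l\ge i}$ lies in the cone. Any two members are comparable in some order, so they have different vectors of heights in the $u$ orders. Hence some order has an increasing sequence of length $L^{a+1}+1$.

Finally, one of the $k+1$ intervals $(\kappa^3,\kappa]$ contains none of the numbers $\|e_l\|$. With this $\kappa$, both conditions hold. □

For the next three lemmas, assume that $r_l\le R_l$ and fix a chain. Then $t\le\Delta_O/\log^2n$, so Lemma 4.2 applies at all its members. Call a label $l$ *frozen* if $l<i$. A label $l\ge i$ is *fast* if $\|e_l\|>\kappa$, and *slow* otherwise. Let $\nu_*$ be the largest $\nu_l$ over fast labels. Then $\nu_*\ge\nu_i$, and so $\sqrt{\nu_*t}\le\nu_*r_i$.

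Let $z$ be the first member of the chain, and let $w(x)$ be the weight of $x$ at $z$. Call $x$ *mobile* if its label varies along the chain. Call it *free* if $\|x-z_l\|>w(x)+2r_l$ for every frozen $l$. For $l\ge i$ define the *slope*
$$\sigma_l(x)=\langle z_l-x,e_l\rangle/\|z_l-x\|,$$
with value $0$ if $x=z_l$.

Sort the slopes of $x$ and cut the list at every gap larger than $4\kappa^3$. This divides the labels $l\ge i$ into *groups*, which depend on $x$. Slopes within a group differ by at most $4k\kappa^3$, and all slow labels lie in one group. A free point *turns* between two members of the chain if its labels under them lie in different groups.

Labels may oscillate along the chain. The following lemma shows that groups cannot.

**Lemma 4.6.** *The points of $P$ have the following properties.*

(a) *If a mobile point $x$ takes label $l$ somewhere on the chain, then $R_l=o(w(x))$, and $\|x-b_l\|=(1+o(1))w(x)$ for every member $b$.*

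(b) *A free point never takes a frozen label. The mobile points that are not free have total weight $O(\nu_ir_i)$.*

(c) *A free point turns between two members exactly when it turns in some step between them. It turns in fewer than $k$ steps.*

**Proof.** Let $j$ be the label of $x$ at $z$.

(a) If $x$ also takes a label $l\neq j$, it is $(R_j+R_l)$-tied between $j$ and $l$ at $z$. The weight bound of Lemma 4.2 gives $R_j+R_l=o(w(x))$. Both claims follow, for $l$ and for $j$.

(b) Along the chain, a frozen center $l$ moves by at most $r_l$, and every center that is not frozen moves by at most $r_{i-1}\le r_l$. This proves the first claim.

Now let $x$ be mobile and not free. If $j$ is not frozen, then $x$ is $2r_l$-tied at $z$ between $j$ and some frozen $l$. If $j$ is frozen and $l$ is another label of $x$, then $x$ is $2r_{\min\{j,l\}}$-tied between them. In both cases $f=\min\{j,l\}$ is frozen. For each pair $j,l$, Lemma 4.2 bounds the total weight by $O(\nu_fr_f)=O(\nu_ir_i)$.

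(c) Let $x$ be free and mobile, and let $b$ precede $b'$, with $\theta$ as in Definition 4.2. Let $l$ be a label taken by $x$. By (a), the direction from $x$ to any point of the segment $b_lb_l'$ differs by $o(1)$ from the direction to $z_l$. Hence
$$\big|\,\|x-b_l'\|-\|x-b_l\|-\theta\sigma_l(x)\big|\le2\kappa^3\theta .$$
If $x$ has label $l$ at $b$ and $l'$ at $b'$, its distance to center $l'$ grows by no more than its distance to center $l$. So $\sigma_{l'}(x)\le\sigma_l(x)+4\kappa^3$. The group of $x$ can therefore only move toward smaller slopes. □

By (a), the weights of a mobile point at all members of the chain agree up to a factor $1+o(1)$. We use this without further comment. Next we show that every step turns points of substantial total weight.

**Lemma 4.7.** *The points of $P$ that turn between two consecutive members $b,b'$ have total weight at least $\nu_*r_i$.*

**Proof.** Let $\theta\ge Lr_i/2$ belong to this pair. Take the inner product of (4) with $e_l$ and add over the fast labels. For a fast label, $\langle b_l'-b_l,e_l\rangle\ge\theta\kappa^2/2$. The right side is therefore at least
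$$\nu_*\theta\kappa^2/8-O(\sqrt{\nu_*t})\ge\nu_*\theta\kappa^2/9 .$$

The left side is a sum over the points that change from some label $j$ to some label $l$, at least one of which is fast. By Lemma 4.6, those that are not free contribute $O(\nu_ir_i)=o(\nu_*\theta)$.

A free point among them contributes $w(x)(\sigma_j(x)-\sigma_l(x))$, up to an error of $2\kappa^3w(x)$. This follows from Lemma 4.6(a) and the fact that a slow label has slope at most $\kappa^3$ in absolute value. Such a point is $\rho$-tied at $b$, where
$$\rho=\|b'_j-b_j\|+\|b'_l-b_l\|\le\min\{4\theta,\ R_j+R_l\}.$$
The smaller of the two clusters has at most $4\nu_*$ points. So Lemma 4.2 bounds the total weight of these points by $O(\nu_*\theta)$. Those that do not turn contribute $O(\kappa^3\nu_*\theta)$, with a constant that depends only on $k$ and $d$.

If $\kappa_0$ is small enough, the turning points must contribute at least $\nu_*\theta\kappa^2/10$. Each contributes at most $3w(x)$. Their total weight is thus $\Omega(\nu_*Lr_i)$, which exceeds $\nu_*r_i$. □

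A single step may be carried by a few heavy points, which would supply little randomness. But a point turns in only a few steps, so a long chain involves many points. We now arrange these in a triangular pattern.

**Lemma 4.8.** *There is a family $\mathcal F$ of $n^{O(1)}$ subsets of $U$, independent of the sample and of the chain, with the following property. There exist $A\in\mathcal F$, an integer $h\in[L^a,n]$, a label $j$, members $b^1,\dots,b^M$ of the chain, and sets $Z_1,\dots,Z_M\subseteq A\cap P$ such that*

(a) *$|A\cap P|=O(Lh)$ and $|Z_s|=\Omega(h)$ for every $s$;*

(b) *each $x\in Z_s$ has $g_j(x,b^s)\ge tL^{a/2}/\sqrt h$, and $g_j(x,b^{s'})=0$ for all $s'<s$;*

(c) *$\|x-b_j^{s'}\|\le2\sqrt{\Delta_O}$ for all $x\in Z_s$ and all $s,s'$.*

**Proof.** *Equal weights.* By Lemma 4.2, the weights of the mobile points of $P$ lie between $\Omega(\sqrt{\Delta_O/(n\log n)})$ and $\sqrt{2\Delta_O}$. They fall into $O(\log n)$ classes $[W,2W)$. By Lemma 4.7, one class supplies turning weight $\Omega(\nu_*r_i/\log n)$ in each of $\Omega(L^{a+1}/\log n)$ steps. From now on we consider only points of this class.

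Put $h_0=\lceil\nu_*r_i/W\rceil$. In each of these steps, $\Omega(h_0/\log n)$ points turn. By Lemma 4.6(c), for any constant $J$ we can cut the chain into $J$ consecutive blocks so that at least $L^ah_0$ points of $P$ turn across each block.

*Equal counts.* Let the *rank* of a block be the integer part of the base-$L$ logarithm of this count. There are at most $\gamma=\lfloor1/\beta\rfloor+1$ ranks. Put $M'=k^{kM}$ and $J=(M')^\gamma$. Then some $M'$ blocks have equal rank, with no block of higher rank between them. Indeed, either the top rank occurs $M'$ times, or some run of $(M')^{\gamma-1}$ blocks avoids it and we use induction.

Let $I$ be the set of first members of these $M'$ blocks, and let $h\ge L^ah_0$ be their smallest count. Let $A$ consist of the free points of $U$ in our weight class that turn between the first and last members of $I$. By Lemma 4.6(c), $|A\cap P|\le JLh$, and at least $h$ points of $A\cap P$ turn between any two members of $I$.

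For each $i$, membership in $A$ is expressed by a fixed first-order formula. Its parameters are $z$, the two end members of $I$, and $e_i,\dots,e_k,\kappa,W,r_1,\dots,r_k$. Lemma 2.3 provides the family $\mathcal F$.

*Margins.* Two labels in different groups include a fast one. Apply Lemma 4.2 with tolerance $R_j+R_l$ to the points that turn across one block. This gives $hW=O(\sqrt{\nu_*\Delta_O}/\log n)$. Consequently
$$\rho=hW/(L\nu_*)$$
is an admissible tolerance in Lemma 4.2 for every pair of labels that includes a fast one. The number of points of $A\cap P$ that are $\rho$-tied between such a pair at some member of $I$ is therefore
$$O\big((\nu_*\rho+\sqrt{\nu_*t})/W\big)=O(h/L+h_0)=O(h/L).$$
Discard these points.

Let $x$ be a remaining point, let $b\in I$, and let $j\ge i$ lie outside the group of the label of $x$ at $b$. Then $g_j(x,b)\ge\rho W$. Since $hW\ge L^a\nu_*r_i$, $\nu_*\ge\nu_i$ and $h\le n$, we get
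$$g_j(x,b)\ge\frac{(hW)^2}{L\nu_*h}\ge\frac{L^{2a-1}t\sqrt n}{h}\ge\frac{tL^{a/2}}{\sqrt h}. \tag{5}$$

*The triangular pattern.* The *type* of a point consists of its division of the labels into groups, together with its labels at the members of $I$. There are constantly many types. Repeat the following step $kM$ times.

Pick two members of $I$, and a set $Z$ of $\Omega(h)$ remaining points of one type that turn between them. Let $j$ be the most frequent label of this type on $I$. At one of the two members, say $b$, the label lies outside the group of $j$. Record $(Z,j,b)$, and keep in $I$ only the members at which the label is $j$.

Each repetition divides $|I|$ by at most $k$, so two members are always available. Some $M$ records have the same $j$. List them in reverse order as $(Z_s,j,b^s)$. Property (b) follows from the construction and (5). Every point of $Z_s$ is mobile and takes the label $j$, so (c) follows from Lemma 4.6(a) and $w(x)\le\sqrt{2\Delta_O}$. □

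There are too many possible tuples $b^1,\dots,b^M$ for a union bound. Replacing each solution by a cell of a cutting removes this obstacle and gives our structural result.

**Theorem 4.9.** *Fix $\varepsilon,q>0$. With probability $1-O(n^{-q})$, a random sample has the following property. For every shape $\nu$ and every $t>0$ with $\Delta_O/n^4\le t\le\Delta_O$, the $t$-good solutions of shape $\nu$ can be covered by $O(n^\varepsilon)$ boxes of shape $\nu$ and scale $t\sqrt n$.*

**Proof.** Take $\beta=\varepsilon/C$, with $C$ from Lemma 4.5. Rounding $t$ up to a power of two changes the number of boxes by a constant factor. If $\ell$ is the largest diameter of an optimal cluster, then $\ell^2/2\le\Delta_O\le n\ell^2$. So the rounded $t$ belongs to a set of $O(n^2\log n)$ values determined by $U$.

By the Chernoff bound for sampling without replacement, every $A\in\mathcal F$ with $|A|\ge L$ has $|A\cap P|\ge|A|/4$, except with probability $n^{O(1)}e^{-\Omega(L)}$. Assume that this holds.

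Identify a solution $c$ with the point $(c_l,\|c_l\|^2)_{l\le k}$ of $\mathbb R^D$. Then $\|x-c_j\|^2-\|x-c_l\|^2$ is a linear function on $\mathbb R^D$. For each choice of $t,h,j$ and $A\in\mathcal F$, consider the hyperplanes on which one of these functions, with $x\in A$ and $l\ne j$, equals $0$ or $\lambda=tL^{a/2}/\sqrt h$. Before sampling, fix cells for these hyperplanes by Lemma 2.2 with $K=L^2$. There are $O(L^{2D})$ cells.

Suppose that no cover by $L^C$ boxes exists, and apply Lemmas 4.5 and 4.8. Then $|A|=O(Lh)$, so each cell is crossed by $O(h/L)$ hyperplanes. Let $Q$ be the ball of radius $n^3\sqrt t$ around a point of $Z_1$. By Lemma 4.8(c), it contains every $Z_s$ and every $b_j^s$. Take a cell containing $b^s$, and let $B_s$ be the set of solutions in that cell with $c_j\in Q$.

Remove from each $Z_s$ the $O(h/L)$ points that have a hyperplane crossing one of the $M$ cells. At least $h/L$ points remain. For these points, the conditions in Lemma 4.8(b) hold throughout the corresponding cells. Thus $j,Q,B_1,\dots,B_M$ form a staircase, and $P$ realizes it.

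This staircase is determined by $t,h,j,A$, a point of $U$, and $M$ cells. It therefore belongs to a list of $n^{O(1)}L^{2DM}$ staircases fixed before sampling. By Lemma 4.4, some member of the list is realized with probability at most $n^{O(1)}L^{-M}$. The exponent $O(1)$ does not depend on $M$, so a large enough $M$ makes this $O(n^{-q})$. □

### 4.4. Counting and evaluating the boxes

Theorem 4.9 already bounds the work for general $k$. For $k=2$ there are two further savings: a bisector has only $d$ parameters, and many bisectors can be evaluated together.

**Lemma 4.10.** *For $k=2$, ExactMeans can be implemented so that Lemma 4.3 remains valid and the time is $n^{\max\{1,d/4\}+\varepsilon}\log^{O(1)}n$ whenever $P$ has the property in Theorem 4.9.*

**Proof.** Perform step 3 and the first round exactly. In a later round, of scale $t$, let $\tau$ be the largest scale used so far that is at most $\min\{t\sqrt n,t_0\}$. Group the boxes by their ancestors of scale $\tau$.

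If $\tau=t_0$, there are $\log^{O(1)}n$ groups. Otherwise $\tau=\Theta(t\sqrt n)$, and each ancestor contains an $O(t)$-good midpoint from the preceding round. The property in Theorem 4.9 then gives $n^\varepsilon\log^{O(1)}n$ groups.

Fix an ancestor, and let $m=\min\{\nu_1,\nu_2\}$. Choose coordinates $x=(x_1,x')$ and the unit of length so that the centers of its midpoint are $(\pm\frac12,0)$. Put $\rho=\sqrt{\tau/m}$ and $r=\sqrt{t/m}$. Then $\rho\le n^{1/4}r$, and $\rho=o(1)$ by Lemma 4.1.

The bisector of a solution $c$ in the ancestor is the zero set of
$$\phi_c(x)=x_1-\alpha_0-\langle\alpha,x'\rangle,$$
where $(\alpha_0,\alpha)\in\mathbb R^d$ has norm $O(\rho)$. Since $\|x-c_1\|+\|x-c_2\|=\Omega(1+\|x'\|)$, we have
$$\big|\,\|x-c_1\|-\|x-c_2\|\,\big|=O\big(|\phi_c(x)|/(1+\|x'\|)\big). \tag{6}$$

*Evaluation.* Put $X=(x_1/\rho,x',1)$. Then $\phi_c(x)/\rho$ is a linear form in $X$ with bounded coefficients. The point $X/\|X\|_\infty$ lies on a facet of $[-1,1]^{d+1}$. Apply Lemma 2.5 on each facet with $\eta=n^{-1/4}$, attaching the vector $(1,x,\|x\|^2)$ to the image of $x$. This takes $(n+n^{d/4})\log^{O(1)}n$ time.

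For each midpoint $c$ we then obtain, in polylogarithmic time, the sizes, sums and sums of squared norms of the two parts of a partition of $P$. We use its cost at $c$ in step 4(a), and its cost at its centroids in step 5.

A point placed against its label satisfies $|\phi_c(x)|=O(\eta\rho\|X\|_\infty)$. Since $|x_1|/\rho\le|\phi_c(x)|/\rho+O(1+\|x'\|)$, this forces $\|X\|_\infty=O(1+\|x'\|)$. By (6), the point is $O(r)$-tied.

The computed cost is never below $\Delta(c)$. For the box followed in the proof of Lemma 4.3, Lemma 4.2 shows that it exceeds $\Delta(c)$ by $O(r\cdot mr)=O(t)$. The constant here does not depend on $C_0$. In the last round, (2) shows that no point is misplaced for this box. So Lemma 4.3 holds when $C_0$ is large enough.

*Counting.* Let $c,c'$ be surviving midpoints in the group whose vectors $(\alpha_0,\alpha)$ are within distance $r$. By (6), the points that they label differently are $O(r)$-tied at $c$. These points have total weight $O(\sqrt{mt})$ by Lemma 4.2. Now (4) gives $\|c_l-c_l'\|=O(\sqrt{t/\nu_l})$ for $l=1,2$, so each $c$ has only $O(1)$ such partners. The group therefore has $O((\rho/r)^d)=O(n^{d/4})$ survivors.

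Each survivor creates $O(1)$ queries in the next round. Adding over the groups and the $O(\log n)$ rounds proves the bound. □

We can now state the main result.

**Theorem 4.11.** *Fix $k\ge2$, $d\ge1$, $0<\delta\le1$ and $\varepsilon>0$. Algorithm ExactMeans computes an optimal $k$-means clustering of every multiset $P$ of $n$ points in $\mathbb R^d$. Suppose that $P$ is a random sample as in Definition 1.2, or consists of independent draws from any one distribution on $\mathbb R^d$. Then the expected running time on a real RAM is $O(n^{kd/4+1+\varepsilon})$. For $k=2$, with the implementation of Lemma 4.10, it is $O(n^{\max\{1,d/4\}+\varepsilon})$.*

**Proof.** Correctness is Lemma 4.3. The worst-case time is at most $n^q$ for some constant $q$. Apply Theorem 4.9 with this $q$ and with $\varepsilon/2$. The samples that lack its property contribute $O(1)$ to the expected time.

For the other samples, consider the survivors of a given shape and scale $t$. Their midpoints lie in $O(n^{\varepsilon/2})$ boxes of scale $2C_0t\sqrt n$. They also lie on at most $k^k$ grids whose cells are boxes of scale $t$. So there are $O(n^{kd/4+\varepsilon/2})$ survivors.

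There are $\log^{O(1)}n$ shapes and rounds, and evaluating a box takes $O(n)$ time. This proves the first bound. The second follows from Lemma 4.10. Both bounds are uniform in $U$, so they also hold for independent draws. □

**Remark 4.1.** For $d\ge2$, the factor $\sqrt n$ in Theorem 4.9 cannot be replaced by a smaller power of $n$. Sample uniformly from the unit sphere. By Hoeffding's inequality and a net, with high probability every rotation of a solution minimizing the expected cost is $O(\sqrt{n\log n})$-good and has clusters of size $\Theta(n)$. Covering these rotations takes $\Omega((n/\tau)^{(d-1)/2})$ boxes of scale $\tau$. We do not claim a matching lower bound for all algorithms.

**Remark 4.2.** The exponent must grow with $d$, even for $k=2$, unless W[1] has randomized fixed-parameter algorithms. The hard instances of [3] consist of $m$ integer points with polynomially bounded coordinates, so distinct costs of 2-partitions differ by at least $m^{-4}$. By the same uniform estimate, the optimal centers for $(md)^{O(1)}$ uniform draws from such an instance induce an optimal partition of it with high probability.

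## References

[1] D. Arthur, B. Manthey, H. Röglin, k-means has polynomial smoothed complexity, in: Proc. 50th FOCS, 2009.

[2] T. Bai, J.W. Bjerde, F.V. Fomin, Y.H. More, X. Xu, The blessing of low dimensionality for (k,z)-clustering, arXiv:2612.27002, 2026.

[3] T. Bai, F.V. Fomin, X. Xu, Exact Euclidean k-means: faster in the plane, hard beyond it, arXiv:2612.26377, 2026.

[4] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, second ed., Springer, 2006.

[5] R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM J. Comput. 35 (2006) 855–881.

[6] M.L. Brady, A fast discrete approximation algorithm for the Radon transform, SIAM J. Comput. 27 (1998) 107–119.

[7] B. Chazelle, J. Friedman, A deterministic view of random sampling and its use in geometry, Combinatorica 10 (1990) 229–249.

[8] H. Edelsbrunner, J. O'Rourke, R. Seidel, Constructing arrangements of lines and hyperplanes with applications, SIAM J. Comput. 15 (1986) 341–363.

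[9] P. Erdős, On a lemma of Littlewood and Offord, Bull. Amer. Math. Soc. 51 (1945) 898–902.

[10] G.D. da Fonseca, D.M. Mount, Approximate range searching: the absolute model, Comput. Geom. 43 (2010) 434–444.

[11] Z. Friggstad, K. Khodamoradi, M.R. Salavatipour, Exact algorithms and lower bounds for stable instances of Euclidean k-means, arXiv:1807.05443, 2018.

[12] T. Iguchi, D.G. Mixon, J. Peterson, S. Villar, Probably certifiably correct k-means clustering, arXiv:1509.07983, 2015.

[13] M. Inaba, N. Katoh, H. Imai, Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering, in: Proc. 10th SoCG, 1994, pp. 332–339.

[14] A. Kumar, Y. Sabharwal, S. Sen, A simple linear time (1+ε)-approximation algorithm for k-means clustering in any dimensions, in: Proc. 45th FOCS, 2004, pp. 454–462.

[15] J. Matoušek, On approximate geometric k-clustering, Discrete Comput. Geom. 24 (2000) 61–84.

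[16] M. Ryner, J. Kronqvist, J. Karlsson, A cutting plane algorithm for globally solving low dimensional k-means clustering problems, arXiv:2402.13595, 2024.

[17] Y. Sabharwal, S. Sen, A linear time algorithm for approximate 2-means clustering, Comput. Geom. 32 (2005) 159–172.

[18] M. Telgarsky, A. Vattani, Hartigan's method: k-means clustering without Voronoi, in: Proc. 13th AISTATS, 2010.
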